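# Complexity of Annealed Importance Sampling: a Short Proof in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi\propto e^{-V}$ be a density on $\mathbb R^d$ with a $\beta$-smooth potential. Guo, Tao and Chen bounded the cost of estimating $Z=\int e^{-V}$ to relative error $\varepsilon$ by annealed importance sampling. Their bound has three terms, led by $\widetilde O(d\beta^2\mathcal A^2/\varepsilon^4)$, where $\mathcal A$ is the Wasserstein action of the annealing curve. We prove their theorem, for the same algorithm and under the same assumptions, without stochastic calculus. We compare the algorithm with a Markov chain that alternates an optimal coupling with one step of the proximal sampler. Markov's inequality controls the error of the estimator along this chain, and the Gaussian log-Sobolev inequality controls the distance from this chain to the algorithm. The proof also shows that the leading term always absorbs the other two, including their logarithmic factors.

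## 1 Introduction

The normalizing constant $Z=\int_{\mathbb R^d}e^{-V(x)}\,dx$ of a density $\pi\propto e^{-V}$ is the evidence of a Bayesian model and the partition function of a physical system. Annealed importance sampling (AIS; Neal, 2001), the discrete counterpart of the equality of Jarzynski (1997), is a standard way to estimate it. A particle is driven along a curve of distributions that ends at $\pi$, and the work done on the particle gives the estimate.

The main theorem of Guo et al. (2026, Thm. 4) bounds the oracle complexity of AIS with Langevin steps by the action of this curve, with no isoperimetric assumption. The algorithm is a finite sequence of Gaussian updates, but its analysis takes place in continuous time. That analysis represents the curve by an optimal velocity field, builds a diffusion driven by this field, reverses the diffusion through Nelson's relation, and applies Girsanov's theorem in both time directions. Novikov's condition and uniqueness for the Fokker–Planck equation are assumed along the way. This paper shows that none of these steps is needed.

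**Contributions.**

**1.** In Sec. 2, we show that the action bounds the dimension and all second moments along the curve. This leaves a single constraint on the number of steps, where the original proof has three.

**2.** In Sec. 3, we construct a discrete reference chain with exactly the prescribed marginals, and prove in a few lines that the work concentrates along it.

**3.** In Sec. 4, we deduce the full theorem, with explicit constants. Only the log-concave initialization is imported from other papers, as it is in the original proof.

**Related Works.** We group the earlier work into three strands.

**I. Analyses based on the action.** Guo et al. (2025) compared annealed Langevin dynamics with a reference process that has exact marginals, and Guo et al. (2026) carried this idea over to AIS. We keep their plan, including the observation that the discretization error need only be a small constant. The identity $-\mathbb E(N+S)=K+D$ in Sec. 3 corresponds to their formula for the divergence to the backward path measure. What is new is the reference process and the way it is analyzed. Action bounds for sampling have since been obtained on discrete spaces (He et al., 2026) and for underdamped dynamics under convexity (Nagler et al., 2026). We know of no other proof of the AIS theorem.

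**II. Proximal sampling and shifts.** The proximal sampler is due to Lee et al. (2021); see also Chen et al. (2022). That linearizing its second half gives a Langevin step goes back at least to the auxiliary-variable samplers of Titsias and Papaspiliopoulos (2018). Paying for a displacement by shifting the mean of the next Gaussian is the mechanism of shifted composition (Altschuler and Chewi, 2023), a discrete form of the coupling argument of Arnaudon et al. (2006).

**III. Other guarantees for normalizing constants.** Brosse et al. (2018) and Ge et al. (2020) treat log-concave targets. Agarwal et al. (2026) and Patel et al. (2026) analyze AIS under mixing or ergodicity hypotheses on the kernels, which we do not impose.

**Notations and Definitions.** A function $V\in C^2(\mathbb R^d)$ is $\beta$-smooth if $\|\nabla^2V\|_{\rm op}\le\beta$ everywhere. We write $\mathrm W_2$, $\mathrm{KL}$ and $\mathrm{TV}$ for the Wasserstein-2 distance, the Kullback–Leibler divergence and the total variation distance $\sup_E|\mu(E)-\nu(E)|$. The symbols $O$ and $\lesssim$ hide universal constants, $\widetilde O$ also hides logarithmic factors, and $a\vee b=\max(a,b)$.

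**Preliminaries.** App. A states the standard facts and the two published guarantees that we use.

## 2 Preliminaries and Problem Setting

> **Aim:** Given $\varepsilon\in(0,1]$ and oracle access to $V$ and $\nabla V$, output $\widehat Z$ with
> $$\Pr\big(|\widehat Z/Z-1|\le\varepsilon\big)\ge\tfrac34.\tag{1}$$

Fix $r\ge1$. The annealing curve is the geometric interpolation
$$\pi_\theta=\frac{e^{-V_\theta}}{Z_\theta},\qquad V_\theta=V+\frac{\lambda(\theta)}2\|\cdot\|^2,\qquad\lambda(\theta)=2\beta(1-\theta)^r,\qquad\theta\in[0,1].$$
Thus $\pi_1=\pi$ and $Z_1=Z$, and $\lambda$ is $2r\beta$-Lipschitz. Put $m_\theta^2:=\mathbb E_{\pi_\theta}\|\cdot\|^2$. We make the two assumptions of Guo et al. (2026).

**Assumption 1.** The curve $(\pi_\theta)$ is absolutely continuous in $\mathrm W_2$, and its action $\mathcal A:=\int_0^1|\dot\pi|_\theta^2\,d\theta$ is finite. Here $|\dot\pi|_\theta$ is the metric derivative.

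**Assumption 2.** $V$ is $\beta$-smooth, $\nabla V(0)=0$, and $m:=m_1<\infty$.

An absolutely continuous curve satisfies $\mathrm W_2(\pi_s,\pi_t)\le\int_s^t|\dot\pi|_\theta\,d\theta$ (Ambrosio et al., 2008, Thm. 1.1.2). By Cauchy–Schwarz,
$$\mathrm W_2^2(\pi_s,\pi_t)\le(t-s)\int_s^t|\dot\pi|_\theta^2\,d\theta,\qquad0\le s\le t\le1.\tag{2}$$
Assumption 1 enters only through (2).

For an integer $M\ge1$, let
$$\theta_\ell:=\ell/M,\qquad\mu_\ell:=\pi_{\theta_\ell},\qquad U_\ell:=V_{\theta_\ell},\qquad w_\ell:=\mathrm W_2(\mu_{\ell-1},\mu_\ell).$$
Each $U_\ell$ is $3\beta$-smooth, and $\nabla U_\ell(0)=0$. The following lemma, proved in App. B, collects what we need to know about the curve.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $m_\theta^2\le6\mathcal A$ for all $\theta$, and $d\le6\beta\mathcal A$;*

*(ii) $\sum_{\ell=1}^Mw_\ell^2\le\mathcal A/M$ and $\sum_{\ell=1}^M\mathrm{KL}(\mu_{\ell-1}\|\mu_\ell)\le6r\beta\mathcal A/M$.*

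## 3 Analysis of the Work along a Reference Chain

Given a trajectory $X_0,\dots,X_M$ and an estimate $\widehat Z_0$ of $Z_0$, AIS returns
$$\widehat Z:=\widehat Z_0e^{-W},\qquad\text{where}\quad W:=\sum_{\ell=1}^M(U_\ell-U_{\ell-1})(X_{\ell-1})\tag{3}$$
is the work. The normalizing constants telescope, so
$$\frac{\widehat Z}Z=\frac{\widehat Z_0}{Z_0}\,e^S,\qquad\text{where}\quad S:=\sum_{\ell=1}^M\log\frac{\mu_\ell}{\mu_{\ell-1}}(X_{\ell-1}).\tag{4}$$
The task is to show that $S$ is small. We first do so for an idealized trajectory.

Fix variances $\eta_1,\dots,\eta_M>0$. Let $G_\ell(x,\cdot)$ be the conditional law of the second coordinate given the first, under an optimal coupling of $\mu_{\ell-1}$ and $\mu_\ell$. Let
$$R_\ell(y,x)\propto_x\mu_\ell(x)\,e^{-\|x-y\|^2/(2\eta_\ell)}$$
be the posterior density of $x\sim\mu_\ell$ given an observation $y\sim\mathcal N(x,\eta_\ell I)$.

The **reference chain** $\mathbb P$ starts from $X_0\sim\mu_0$. Each step transports the particle, adds noise, and then denoises:
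$$X'_\ell\sim G_\ell(X_{\ell-1},\cdot),\qquad Y_\ell\sim\mathcal N(X'_\ell,\eta_\ell I),\qquad X_\ell\sim R_\ell(Y_\ell,\cdot).$$
If $X_{\ell-1}\sim\mu_{\ell-1}$, then $X'_\ell\sim\mu_\ell$. The definition of $R_\ell$ then gives $(X_\ell,Y_\ell)$ the same law as $(X'_\ell,Y_\ell)$. By induction, under $\mathbb P$,
$$X_\ell\sim\mu_\ell,\qquad\mathbb E\|X'_\ell-X_{\ell-1}\|^2=w_\ell^2,\qquad\mathbb E\|Y_\ell-X'_\ell\|^2=\mathbb E\|X_\ell-Y_\ell\|^2=d\eta_\ell.\tag{5}$$

The **proximal chain** $\mathbb Q$ is defined in the same way, except that it ignores $X'_\ell$ and draws $Y_\ell\sim\mathcal N(X_{\ell-1},\eta_\ell I)$. Its move from $X_{\ell-1}$ to $X_\ell$ adds noise and denoises, and therefore leaves $\mu_\ell$ invariant.

> **Theorem 1.** *Let $K:=\sum_{\ell=1}^M\frac{w_\ell^2}{2\eta_\ell}$ and $D:=\sum_{\ell=1}^M\mathrm{KL}(\mu_{\ell-1}\|\mu_\ell)$. For every $\varepsilon\in(0,1]$,*
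> $$\mathbb P\big(|S|\ge\varepsilon/2\big)\le\frac{48(2K+D)}{\varepsilon^2}.$$

*Proof.* The two chains differ only in the means of their Gaussian draws. They are therefore mutually absolutely continuous, with
$$N:=\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{\ell=1}^M\frac{\|Y_\ell-X'_\ell\|^2-\|Y_\ell-X_{\ell-1}\|^2}{2\eta_\ell}.$$
Under $\mathbb P$, the noise $Y_\ell-X'_\ell$ is centered and independent of $X'_\ell-X_{\ell-1}$. Hence (5) gives
$$-\mathbb E_{\mathbb P}N=K,\qquad-\mathbb E_{\mathbb P}(N+S)=K+D.$$
We also have
$$\mathbb E_{\mathbb P}e^N=1,\qquad\mathbb E_{\mathbb P}e^{N+S}=\mathbb E_{\mathbb Q}e^S=1.$$
The last equality is Neal's identity. To check it, integrate out $X_0,X_1,\dots$ in order: the $\ell$-th factor of $e^S$ turns $\mu_{\ell-1}$ into $\mu_\ell$, and the $\ell$-th move of $\mathbb Q$ preserves $\mu_\ell$.

For $0<t\le1$, the nonnegative function $e^u-1-u$ is at least $t^2/2-t^3/6\ge t^2/3$ on $\{|u|\ge t\}$. So whenever $\mathbb E_{\mathbb P}e^L=1$, Markov's inequality gives
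$$\mathbb P(|L|\ge t)\le\frac3{t^2}\,\mathbb E_{\mathbb P}(e^L-1-L)=-\frac3{t^2}\,\mathbb E_{\mathbb P}L.$$
Apply this with $t=\varepsilon/4$ to $L=N$ and to $L=N+S$, and add the two bounds. $\square$

## 4 Analysis of the Annealed Importance Sampling

We now recall Algorithm 1 of Guo et al. (2026), on the uniform grid chosen in their proof. Its parameters are a total time $T$ and a number of steps $M$. Write $h:=T/M$.

**Phase 1.** The potential $V_0$ is $\beta$-strongly convex and $3\beta$-smooth. Using thermodynamic integration and Langevin Monte Carlo (App. A.2), obtain $\widehat Z_0$ and $X_0\sim\widehat\pi_0$ such that
$$\Pr\big(|\widehat Z_0/Z_0-1|>\varepsilon/8\big)\le\tfrac18,\qquad\mathrm{TV}(\widehat\pi_0,\pi_0)\le\tfrac1{32}.\tag{6}$$

**Phase 2.** Let $k_\ell(t):=\exp\big(-\int_t^h\lambda(\theta_{\ell-1}+s/T)\,ds\big)$. With independent $\xi_\ell\sim\mathcal N(0,I)$, run the exponential integrator
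$$X_\ell=k_\ell(0)X_{\ell-1}-\Big(\int_0^hk_\ell\Big)\nabla V(X_{\ell-1})+\Big(2\int_0^hk_\ell^2\Big)^{1/2}\xi_\ell,\qquad\ell=1,\dots,M,\tag{7}$$
and return (3). Each step makes one oracle call, and the work needs none. The last point $X_M$ does not affect the output.

The next statement contains Theorem 4 of Guo et al. (2026). Its proof is in App. C.

> **Theorem 2.** *Under Assumptions 1 and 2, the output satisfies (1) whenever*
> $$T\ge10^4\,\mathcal A/\varepsilon^2\qquad\text{and}\qquad M\ge10^4\,r\,d\beta^2T^2.\tag{8}$$
> *For $1\le r\lesssim1$ and the smallest such $T$ and $M$, the total oracle complexity is $O(d\beta^2\mathcal A^2/\varepsilon^4)$. In particular, it is*
> $$\widetilde O\left(\frac{d^{4/3}}{\varepsilon^2}\vee\frac{m\beta\mathcal A^{1/2}}{\varepsilon^2}\vee\frac{d\beta^2\mathcal A^2}{\varepsilon^4}\right).$$

The argument has three parts.

**(I)** Update (7) has the form $X_\ell=X_{\ell-1}-\eta_\ell g_\ell(X_{\ell-1})+\sqrt{2\eta_\ell}\,\xi_\ell$, with $\eta_\ell$ close to $h$ and $g_\ell$ close to $\nabla U_\ell$. Splitting its noise into two equal halves gives the chain $\overline{\mathbb P}$ in Tab. 1.

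**(II)** With these variances, $K$ and $D$ are at most $\mathcal A/T$. Theorem 1 then shows that $S$ is small under $\mathbb P$.

**(III)** The chains $\mathbb P$ and $\overline{\mathbb P}$ differ in two draws per step. In KL divergence, the draws of $Y_\ell$ cost $K$ in total. By the Gaussian log-Sobolev inequality, the draws of $X_\ell$ cost $O(rd\beta^2Th)$. Both are small constants, so the conclusion of (II) passes to the algorithm.

| Chain | Law of $Y_\ell$ | Law of $X_\ell$ |
|---|---|---|
| Reference $\mathbb P$ | $\mathcal N(X'_\ell,\eta_\ell I)$ | $R_\ell(Y_\ell,\cdot)$ |
| Proximal $\mathbb Q$ | $\mathcal N(X_{\ell-1},\eta_\ell I)$ | $R_\ell(Y_\ell,\cdot)$ |
| Algorithm $\overline{\mathbb P}$ | $\mathcal N(X_{\ell-1},\eta_\ell I)$ | $\mathcal N\big(Y_\ell-\eta_\ell g_\ell(X_{\ell-1}),\eta_\ell I\big)$ |

*Table 1: Conditional laws given the past. All three chains start from $\mu_0$ and begin each step by drawing $X'_\ell\sim G_\ell(X_{\ell-1},\cdot)$.*

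## 5 Conclusion, Limitations, and Future Directions

The action bound for AIS follows from comparing three discrete Markov chains, and the curve is used only through inequality (2). We have not revisited the other results of Guo et al. (2026), which concern continuous-time dynamics and reverse diffusion samplers. Our constants are not optimized and, as in the original theorem, setting $T$ requires an upper bound on $\mathcal A$. Theorem 1 uses neither smoothness nor the geometric form of the curve, so it may serve for other interpolations. Whether the rate $\varepsilon^{-4}$ is necessary for update (7) is not settled here.

## References

- A. Agarwal, G. Iyer, A. Jameson, S. Son, and W. Wimmer. Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526, 2026.
- J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
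- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.
- N. Brosse, A. Durmus, and É. Moulines. Normalizing constants of log-concave densities. *Electron. J. Stat.*, 12, 2018.
- Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020. arXiv:1911.03043.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.
- W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025. arXiv:2407.16936.
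- W. Guo, M. Tao, and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. *ICLR*, 2026. arXiv:2502.04575.
- Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 78, 1997.
- Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- L. Nagler, A. Falk, and A. Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446, 2026.
- R. M. Neal. Annealed importance sampling. *Stat. Comput.*, 11, 2001.
- A. R. Patel, T. Campbell, and A. Bouchard-Côté. Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430, 2026.
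- M. K. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B*, 80, 2018.
- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

## A Preliminaries

### A.1 Three Facts about the KL Divergence

**Chain rule.** For two laws of a finite sequence with the same initial distribution, the KL divergence is the sum of the KL divergences between the successive conditional laws, averaged under the first law.

**Pinsker's inequality.** $\mathrm{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$.

**Gaussian log-Sobolev inequality** (Gross, 1975). If $\gamma=\mathcal N(a,\eta I)$ and $\nu$ is a positive $C^1$ probability density, then
$$\mathrm{KL}(\nu\|\gamma)\le\frac\eta2\,\mathbb E_\nu\Big\|\nabla\log\frac\nu\gamma\Big\|^2.\tag{9}$$

### A.2 The Log-concave Initialization

Ge et al. (2020, Thm. 1.1) consider a smooth, strongly convex potential with condition number $\kappa$. They estimate its normalizing constant to relative error $\varepsilon$, with probability at least $3/4$, using $\widetilde O\big((d^{4/3}\kappa+d^{7/6}\kappa^{7/6})/\varepsilon^2\big)$ queries. For $V_0$ we have $\kappa\le3$. The median of five runs at accuracy $\varepsilon/8$ fails with probability at most $106/1024<1/8$.

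Vempala and Wibisono (2019, Thm. 1), applied to $\pi_0$, show that Langevin Monte Carlo with step size $s\le1/(36\beta)$ has iterates whose laws $\rho_n$ satisfy
$$\mathrm{KL}(\rho_n\|\pi_0)\le e^{-\beta sn}\,\mathrm{KL}(\rho_0\|\pi_0)+72d\beta s.$$
Take $\rho_0=\mathcal N(0,I/(3\beta))$. Since $\frac\beta2\|x\|^2\le V_0(x)-V_0(0)\le\frac{3\beta}2\|x\|^2$, we have $\rho_0\le3^{d/2}\pi_0$, and so $\mathrm{KL}(\rho_0\|\pi_0)\le d$. With $s=10^{-5}/(d\beta)$, Pinsker's inequality gives $\mathrm{TV}(\rho_n,\pi_0)\le1/32$ after $n=O(d\log(2d))$ steps.

Thus (6) costs $\widetilde O(d^{4/3}/\varepsilon^2)$ queries, where the hidden logarithms involve only $d$ and $1/\varepsilon$.

## B Proof of Lemma 1

All $m_\theta$ are finite, because $\pi_\theta\le(Z/Z_\theta)\pi$.

**(i)** By (2), $\mathrm W_2(\pi_0,\pi_\theta)\le\sqrt{\mathcal A}$, and hence $m_\theta\le m_0+\sqrt{\mathcal A}$. Let $f(x):=\langle x,\nabla V(x)\rangle$. Assumption 2 gives $\|\nabla V(x)\|\le\beta\|x\|$, so
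$$|f(x)|\le\beta\|x\|^2,\qquad|f(x)-f(y)|\le\beta(\|x\|+\|y\|)\,\|x-y\|.$$
The field $x\,\pi_\theta(x)$ and its divergence are integrable, so the divergence integrates to zero. This says that $\mathbb E_{\pi_\theta}f=d-\lambda(\theta)m_\theta^2$. Compare $\theta=1$ with $\theta=0$, using an optimal coupling and Cauchy–Schwarz:
$$2\beta m_0^2=\mathbb E_{\pi_1}f-\mathbb E_{\pi_0}f\le\beta(m_0+m_1)\sqrt{\mathcal A}\le\beta\big(2m_0+\sqrt{\mathcal A}\big)\sqrt{\mathcal A}.$$
This rearranges to $3m_0^2\le(m_0+\sqrt{\mathcal A})^2$, that is, $m_0\le\sqrt{\mathcal A}/(\sqrt3-1)$. Therefore
$$m_\theta^2\le\frac{3\mathcal A}{(\sqrt3-1)^2}\le6\mathcal A,\qquad d=\mathbb E_\pi f\le\beta m^2\le6\beta\mathcal A.$$

**(ii)** The first bound is (2), summed over the grid. For the second, let $\Delta_\ell:=\lambda(\theta_{\ell-1})-\lambda(\theta_\ell)\in(0,2r\beta/M]$. Since $\log(\mu_\ell/\mu_{\ell-1})$ equals $\frac{\Delta_\ell}2\|\cdot\|^2$ plus a constant,
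$$\mathrm{KL}(\mu_{\ell-1}\|\mu_\ell)+\mathrm{KL}(\mu_\ell\|\mu_{\ell-1})=\frac{\Delta_\ell}2\big(m_{\theta_\ell}^2-m_{\theta_{\ell-1}}^2\big).$$
In particular, the differences on the right are nonnegative. They telescope, so the sum over $\ell$ is at most $r\beta m^2/M\le6r\beta\mathcal A/M$. $\square$

## C Proof of Theorem 2

Put $\delta:=rd\beta^2Th$. Condition (8) gives $\delta\le10^{-4}$ and $\mathcal A/T\le10^{-4}\varepsilon^2$. Together with Lemma 1(i), it also gives $\beta T\ge1$. Hence
$$1/M=h/T\le\beta h\le\delta.$$

**Step 1: the update is a Langevin step.** Fix $\ell$, and write $k=k_\ell$ and $\theta(t)=\theta_{\ell-1}+t/T$. Since $k'(t)=\lambda(\theta(t))k(t)$ and $k(h)=1$, we have $1-k(0)=\int_0^h\lambda(\theta(t))k(t)\,dt$. So (7) reads
$$X_\ell=X_{\ell-1}-\eta_\ell g_\ell(X_{\ell-1})+\sqrt{2\eta_\ell}\,\xi_\ell,\qquad\eta_\ell:=\int_0^hk^2,\quad g_\ell:=\frac1{\eta_\ell}\int_0^hk(t)\nabla V_{\theta(t)}\,dt.$$
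From $1\ge k\ge1-2\beta h\ge3/4$, we get $h/2\le\eta_\ell\le h$ and $\int_0^hk\le\frac43\eta_\ell$. Now
$$g_\ell-\nabla U_\ell=\frac1{\eta_\ell}\int_0^hk(t)\Big[\big(\nabla V_{\theta(t)}-\nabla U_\ell\big)+(1-k(t))\nabla U_\ell\Big]dt.$$
At a point $x$, the bracket has norm at most $(2r\beta/M+6\beta^2h)\|x\|\le8r\beta^2h\|x\|$. Thus
$$\|g_\ell(x)-\nabla U_\ell(x)\|\le11r\beta^2h\|x\|.\tag{10}$$
Use these $\eta_\ell$ and $g_\ell$ in Tab. 1. Under $\overline{\mathbb P}$, the sequence $(X_\ell)$ is then exactly the chain (7) started from $\pi_0$.

**Step 2: the work under the reference chain.** Lemma 1(ii) gives
$$K\le\frac{\mathcal A}{Mh}=\frac{\mathcal A}T,\qquad D\le6r\beta h\,\frac{\mathcal A}T\le6\delta\,\frac{\mathcal A}T\le\frac{\mathcal A}T.$$
By Theorem 1,
$$\mathbb P(|S|\ge\varepsilon/2)\le\frac{144\mathcal A}{T\varepsilon^2}<0.015.\tag{11}$$

**Step 3: the distance to the algorithm.** Apply the chain rule to $\mathrm{KL}(\mathbb P\|\overline{\mathbb P})$. The draws of $X'_\ell$ contribute nothing. The draws of $Y_\ell$ contribute $K$, as in Theorem 1. For the draw of $X_\ell$, the logarithm of the ratio of the two conditional densities has gradient $g_\ell(X_{\ell-1})-\nabla U_\ell(x)$ in $x$, because the quadratic terms cancel. So (9) gives
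$$\mathrm{KL}(\mathbb P\|\overline{\mathbb P})\le K+\frac h2\sum_{\ell=1}^M\mathbb E_{\mathbb P}\|\nabla U_\ell(X_\ell)-g_\ell(X_{\ell-1})\|^2.\tag{12}$$
By smoothness and (10), the norm in (12) is at most
$$3\beta\|X_\ell-Y_\ell\|+3\beta\|Y_\ell-X'_\ell\|+3\beta\|X'_\ell-X_{\ell-1}\|+11r\beta^2h\|X_{\ell-1}\|.$$
The second moments of these four terms are bounded by (5) and Lemma 1(i). Hence the $\ell$-th expectation in (12) is at most
$$4\big(18d\beta^2h+9\beta^2w_\ell^2+726r^2\beta^4h^2\mathcal A\big).$$
Summing, with $Mh=T$ and $\sum_\ell w_\ell^2\le h\mathcal A/T$, we obtain
$$\begin{aligned}\mathrm{KL}(\mathbb P\|\overline{\mathbb P})&\le36d\beta^2Th+\big(1+18(\beta h)^2+1452(r\beta^2Th)^2\big)\frac{\mathcal A}T\\&\le36\delta+(1+1470\delta^2)\frac{\mathcal A}T\le0.0038.\end{aligned}$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\overline{\mathbb P})<0.044$.

**Step 4: accuracy and cost.** Starting (7) from $\widehat\pi_0$ in place of $\pi_0$ changes the probability of any event by at most $1/32$. Combining (6), (11) and Step 3, the algorithm satisfies both $|\widehat Z_0/Z_0-1|\le\varepsilon/8$ and $|S|<\varepsilon/2$, except with probability at most
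$$\tfrac18+\tfrac1{32}+0.044+0.015<\tfrac14.$$
When both hold, (4) gives
$$1-\varepsilon\le(1-\varepsilon/8)\,e^{-\varepsilon/2}\le\widehat Z/Z\le e^{5\varepsilon/8}\le1+\varepsilon.$$
This proves (1).

For the smallest $T$ and $M$ in (8), Phase 2 makes at most $M=O(rd\beta^2\mathcal A^2/\varepsilon^4)$ queries. Phase 1 makes $\widetilde O(d^{4/3}/\varepsilon^2)$ queries. Lemma 1(i) gives $d\beta^2\mathcal A^2/\varepsilon^4\ge d^3/(36\varepsilon^4)$, so the cost of Phase 2 absorbs that of Phase 1, logarithms included. For $r\lesssim1$, the total is $O(d\beta^2\mathcal A^2/\varepsilon^4)$. $\square$
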